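# Uniformly Optimal Pure Exploration with Multiple Correct Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best rate at which the sample complexity of multiple-answer pure exploration can approach its limit uniformly over instances, when the sampling rule does not depend on the confidence level $\delta$. Let $L=\log(1/\delta)$. Sticky Track-and-Stop uses $(1+o(1))T^*(\mu)L$ samples at each fixed instance, but we show that it can lose a factor of two on a compact set of instances. We give an algorithm whose relative excess on every compact set is at most
$$\frac{1-1/m+o(1)}{\log L\cdot\log\log L\cdot\log\log\log L\cdots},$$
where $m$ is the largest number of tied oracle answers. A new lower bound shows that this order is optimal for Gaussian $\epsilon$-best arm identification with at least three arms, and that the constant is exact for the Any Low Arm problem. The obstruction is disconnectedness of the set of oracle weights.

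## 1 Introduction

In pure exploration, a learner samples the arms of a bandit until it can answer a question about their means with error probability at most $\delta$. Many questions have several correct answers, for example "name an arm within $\epsilon$ of the best". The learner must then decide which answer to collect evidence for.

Degenne and Koolen (2019) determined the first-order complexity of such problems. With $L=\log(1/\delta)$, every algorithm needs $(1-o(1))T^*(\mu)L$ samples on average at the instance $\mu$, and their Sticky Track-and-Stop matches this bound. Its sampling rule is *anytime*: it does not depend on $\delta$, so an experiment can be continued to any higher confidence. Their theorem fixes $\mu$ before sending $\delta$ to zero, and so provides no confidence level at which the algorithm is nearly optimal on a whole set of plausible instances. They also asked whether the selection of an answer has a lower-order cost that a refined lower bound could reveal.

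**Our contribution.** We prove a uniform version of their theorem, with the optimal rate of convergence. Let $\Pi(L)=\log L\cdot\log\log L\cdots$ be the product of the iterated logarithms of $L$ that exceed one. We construct one anytime algorithm such that, on every compact set $\mathcal B$ of instances with finite $T^*$,
$$\sup_{\mu\in\mathcal B}\frac{\mathbb E_\mu[\tau]}{T^*(\mu)L}\le 1+\frac{1-1/m+o(1)}{\Pi(L)}.$$
Here $m$ is the largest number of oracle answers of an instance in $\mathcal B$. At each fixed instance, the same algorithm has remainder $O(L^b)$ for every $b>2/3$ (Theorem 9). We assume neither sub-Gaussian arms nor a bounded model class.

We then show that every anytime algorithm pays a term of order $1/\Pi(L)$ near a non-degenerate tie whose oracle weights form a disconnected set (Theorem 2). For Any Low Arm the two bounds agree, including the constant (Corollary 10). For $\epsilon$-best arm identification, the lower bound excludes even a uniform remainder $O(L/\log^2L)$.

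Both restrictions in the lower bound matter. If the oracle weights are connected, the coefficient of $1/\Pi(L)$ can be made arbitrarily small (Theorem 13). If sampling may depend on $\delta$, the uniform excess can be made polynomially small (Proposition 14). Finally, Sticky Track-and-Stop is not uniformly optimal even at first order (Proposition 15).

**Related work.** The game defining $T^*$ goes back to Chernoff (1959), and Track-and-Stop is due to Garivier and Kaufmann (2016). Keener (1984) studied second-order efficiency for finite parameter sets. Degenne, Koolen and Ménard (2019) gave finite-confidence bounds for single-answer problems. Anytime rules for $\epsilon$-best arm identification were analysed by Garivier and Kaufmann (2021) and by Jourdan, Degenne and Kaufmann (2023).

The closest result is the finite-confidence analysis of Sticky Track-and-Stop by Poiani, Bernasconi and Celli (2025a), for bounded sub-Gaussian models. Its remainder has order $L^{3/4}$ up to logarithms, plus an instance-dependent term that diverges near ties. First-order optimality at fixed instances has been extended to infinitely many answers (Poiani et al., 2025b) and, for single answers, to general dominated models (Degenne and Serré, 2026). Wang and You (2026) study a general multiple-answer procedure experimentally.

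Several of our tools are borrowed. We use the tracking rule and stopping statistic of Garivier and Kaufmann (2016), and the ordered selection among candidate answers of Degenne and Koolen. We add up evidence round by round as in Degenne et al. (2019) and Poiani et al. (2025a). Giving a schedule a random phase is classical in search problems (Beck and Newman, 1970), and selecting from changing sets through one random order is min-wise hashing (Broder, 1997). Products of iterated logarithms also underlie universal codes for the integers (Elias, 1975) and unbounded search (Bentley and Yao, 1976).

## 2 Notations

The $K$ arms belong to a one-parameter canonical exponential family with means in an open interval $\mathcal O$. We write $\theta(x)$ for the natural parameter at mean $x$, and $d$ for the KL divergence. A problem consists of a set of models $\mathcal M\subseteq\mathcal O^K$, a finite set of answers $\mathcal I$, and sets $i^*(\mu)\subseteq\mathcal I$ of correct answers. The alternative to $i$ is $\neg i=\{\lambda\in\mathcal M:i\notin i^*(\lambda)\}$. We assume it is non-empty, since otherwise no sampling is needed. We write $\|\cdot\|$ for the maximum norm, $\triangle_K$ for the simplex, and $|n|=\sum_kn_k$.

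**Algorithms.** The $s$-th pull of arm $k$ reveals the entry $X_{k,s}$ of a table of independent samples. The mean of the first $n$ entries of row $k$ is $\bar X_{k,n}$. After $t$ rounds, $N_t$ is the vector of counts and $\hat\mu_t$ the vector of empirical means.

For each $L=\log(1/\delta)$, an algorithm specifies a sampling rule, a stopping time $\tau_L$ and an answer $\hat\imath$. All three may use independent internal randomness. It is *correct* if $\mathbb P_\mu(\tau_L<\infty,\ \hat\imath\notin i^*(\mu))\le e^{-L}$ for all $L$ and all $\mu\in\mathcal M$. It is *anytime* if the sampling rule is the same for all $L$. In the analysis, sampling continues after stopping.

**Divergences.** For $n\in\mathbb R_+^K$, $\mu\in\mathcal O^K$ and non-empty $\Lambda\subseteq\mathcal M$, let
$$D(n,\mu,\Lambda)=\inf_{\lambda\in\Lambda}\sum_kn_kd(\mu_k,\lambda_k),\qquad D(\mu,\Lambda)=\max_{w\in\triangle_K}D(w,\mu,\Lambda),\qquad D(\mu)=\max_{i\in\mathcal I}D(\mu,\neg i).$$
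The first function is non-decreasing, homogeneous, superadditive and upper semicontinuous in $n$. Its set of maximisers $w^*(\mu,\Lambda)$ on $\triangle_K$ is therefore non-empty, compact and convex.

The characteristic time is $T^*(\mu)=1/D(\mu)$. The *oracle answers* $i_F(\mu)$ are those attaining $D(\mu)$. The *oracle weights* are $w^*(\mu)=\bigcup_{i\in i_F(\mu)}w^*(\mu,\neg i)$.

**Uniform excess.** Fix a compact set $\mathcal B\subseteq\mathcal M$ on which $D>0$, and a number $b\in(2/3,3/4)$. By Lemma 4 below, $D$ is bounded away from $0$ and $\infty$ on $\mathcal B$. The *uniform excess* of an algorithm is
$$\rho(L)=\sup_{\mu\in\mathcal B}\frac{\mathbb E_\mu[\tau_L]}{T^*(\mu)L}-1.$$
Positive constants $c,C$, the symbols $O$ and $o$, and the phrase "for large $L$" may depend on the problem, on $\mathcal B$ and on $b$. They are uniform over $\mu\in\mathcal B$.

We have $\log\mathbb E_\mu e^{u(X_{k,1}-\mu_k)}\le Cu^2$ for $|u|\le c$. Hence, for $0\le x\le1$ and $z\ge0$,
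$$\mathbb P_\mu(|\bar X_{k,n}-\mu_k|>x)\le2e^{-cnx^2},\qquad \mathbb P_\mu(\sqrt n\,|\bar X_{k,n}-\mu_k|>z)\le Ce^{-cz}.\tag{1}$$

**Iterated logarithms.** Set $\Pi(x)=1$ on $[1,e]$ and $\Pi(x)=\log x\cdot\Pi(\log x)$ for $x>e$. Define
$$\ell(x)=\int_1^x\frac{du}{u\,\Pi(u)},\qquad\psi(x)=\ell(x)+\log(1+\ell(x)).$$
A substitution gives $\ell(e^x)=1+\ell(x)$, so $\ell$ is a continuous version of $\log^*$.

## 3 Lower Bound

The difficult instances lie near a tie between answers that call for different sampling proportions.

**Definition 1.** A model $\mu^0\in\mathcal B$, with $D_0=D(\mu^0)$, is a *$q$-way fork* if $\mathcal I$ can be partitioned into $q\ge2$ classes $\mathcal I_1,\dots,\mathcal I_q$ with the following properties.

- **(F1)** No $w\in\triangle_K$ has $D(w,\mu^0,\neg i)=D(w,\mu^0,\neg j)=D_0$ with $i,j$ in different classes.
- **(F2)** There is $p\ge1$ such that, for every class $a$ and all small $h>0$, some $\mu\in\mathcal B$ with $\|\mu-\mu^0\|\le h$ has $D(\mu,\neg i)\le(1-h^p)D(\mu)$ for all $i\notin\mathcal I_a$.

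Condition (F1) separates the oracle weights of the classes. Condition (F2) says that a small perturbation can make any class the preferred one. To measure the cost of changing class, define for $s\in(0,1]$
$$\Phi(s)=\inf\big\{|n|:\ D(n,\mu^0,\neg i)\ge D_0,\ D(n,\mu^0,\neg j)\ge sD_0\text{ for some }i,j\text{ in different classes}\big\},$$
where $n$ ranges over $\mathbb R_+^K$, and put
$$\kappa=\int_0^1\frac{\Phi(s)-1}{s}\,ds.$$
Lemma 5 shows that $0<\kappa\le1$.

**Theorem 2.**

(a) Every correct algorithm satisfies $\mathbb E_\mu[\tau_L]\ge T^*(\mu)L-CL^b$ for large $L$ and all $\mu\in\mathcal B$.

(b) If $\mathcal B$ contains a $q$-way fork, then every correct anytime algorithm satisfies
$$\limsup_{L\to\infty}\ \Pi(L)\,\rho(L)\ \ge\ (1-1/q)\,\kappa.$$
More precisely, every measurable $\bar\rho$ with $\bar\rho(L)\ge\rho(L)$ for large $L$ satisfies
$$\liminf_{A\to\infty}\int_A^{\exp(A^{3p})}\bar\rho(L)\,\frac{dL}{L}\ \ge\ (1-1/q)\,\kappa.\tag{2}$$

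The algorithm may be randomised and may know $\mathcal B$. The proof is in Appendix A. It rests on a constraint on the counts of a single run, which refines the change of measure that Garivier and Kaufmann (2021) apply to converging sampling proportions.

**Lemma 3.** For large $L$, every correct algorithm and every $\mu\in\mathcal B$ satisfy
$$\mathbb P_\mu\Big(\tau_L\le2T^*(\mu)L\ \text{ and }\ D\big(N_{\tau_L}+L^{2/3}\mathbf 1,\mu,\neg\hat\imath\big)<L-L^b\Big)\le\frac1L.$$

Informally, the argument runs as follows. At level $A$, the algorithm cannot distinguish instances within $A^{-2}$ of the fork. On one of them it is working on a wrong class with probability about $1-1/q$. It must change class before a level exponential in a power of $A$, because by then even a tiny loss of efficiency has accumulated in the integral (2). A change wastes earlier samples and contributes at least $\kappa$ to that integral, whenever it occurs. The windows in (2) have length $1+o(1)$ for the measure $dL/(L\,\Pi(L))$, which explains the rate.

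## 4 Properties of the Divergences and Oracle Weights

The results of this section are proved in Appendix B.

### 4.1 Lipschitz continuity

Oracle weights can jump as $\mu$ varies. Our analysis uses only the values they achieve, which are Lipschitz in $\mu$ even when the alternative is unbounded.

**Lemma 4.** Let $J\subset\mathcal O$ be a compact interval and $\Lambda\subseteq\mathcal M$ be non-empty. There are constants $C,B$ such that:

(a) $|\theta(x)-\theta(\lambda)|\le C(1+d(x,\lambda))$ for all $x\in J$ and $\lambda\in\mathcal O$;

(b) $|D(n,\mu,\Lambda)-D(n,\mu',\Lambda)|\le B\,|n|\,\|\mu-\mu'\|$ for all $n\in\mathbb R_+^K$ and $\mu,\mu'\in J^K$.

In particular, $D(\cdot,\Lambda)$ is $B$-Lipschitz on $J^K$.

From now on, $J^K$ contains a neighbourhood of $\mathcal B$, and $B$ is valid for all sets $\neg i\cup\neg j$, including the case $i=j$.

### 4.2 Forks

**Lemma 5.** At a fork, $\Phi$ is non-decreasing, $1\le\Phi(s)\le1+s$, $\Phi(1)>1$ and $0<\kappa\le1$.

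Forks occur in two of the running examples of Degenne and Koolen. In *Any Low Arm*, $\mathcal M=\{\mu:\min_k\mu_k\ne\gamma\}$ for a threshold $\gamma\in\mathcal O$. The learner must name an arm with mean at most $\gamma$, or answer "no" if there is none. In *$\epsilon$-Best Arm*, $\mathcal M=\mathcal O^K$, and the learner must name an arm whose mean is within $\epsilon>0$ of the largest.

**Proposition 6.**

(a) In Any Low Arm with $K\ge2$, every cube $\mathcal B=[u,v]^K$ with $u<v<\gamma$ contains a $K$-way fork with $\kappa=1$.

(b) In $\epsilon$-Best Arm with $K\ge3$ unit-variance Gaussian arms, every interior point of $\mathcal B$ with exactly $q\ge2$ best arms is a $q$-way fork.

## 5 Algorithms

A change of answer can multiply the stopping time by a constant factor at the confidence levels it affects. We therefore change answers very rarely, at random times that are unlikely to affect any given level.

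### 5.1 Tower Track-and-Stop

The answer is revised once per unit of the clock $\psi$. We need the following facts, proved in Appendix C.1.

**Lemma 7.** Fix $M\ge1$.

(a) $1\le\Pi(y)/\Pi(x)\le(\log y/\log x)^2$ for $e\le x\le y$. In particular, $\Pi(y)\le\log^2y$.

(b) $\ell(x^M)-\ell(x)\le M/\log\log x$ for $x\ge e^e$. Hence $\psi(x^M)-\psi(x)\to0$.

(c) $\psi(y)-\psi((\log y)^M)>1$ for large $y$.

(d) $\int_1^Hx\,\psi'(x)\,dx\le(1+o(1))H/\Pi(H)$ as $H\to\infty$.

Part (c) is the purpose of the term $\log(1+\ell)$ in $\psi$. It ensures that the last revision before time $y$ comes after any fixed power of $\log y$.

Let $n_t=\lfloor t^{2/3}/K\rfloor-K$ and $\bar\mu_t=(\bar X_{k,n_t})_{k\le K}$. If $n_t<1$ or this vector is outside $\mathcal O^K$, replace it by a fixed point of $\mathcal O^K$. This estimate is a function of the table alone, which will keep it independent of the algorithm's randomness. The stopping threshold is
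$$\beta(t,L)=(1+1/t)\big(L+(2K+1)\log(2t+2)\big).$$

> **Algorithm 1: Tower Track-and-Stop.**
>
> Draw independently $U$ uniform on $[0,1]$ and a uniformly random order on $\mathcal I$. The *revision times* are $r_j=\psi^{-1}(j-1+U)$ for $j\ge1$. Start with any current answer. In round $t=1,2,\dots$:
>
> 1. For each revision time $r\in[t-1,t)$, replace the current answer by the first element of
> $$\mathcal J_r=\{i:\ D(\bar\mu_{t-1},\neg i)\ge D(\bar\mu_{t-1})-r^{-1/4}\}.$$
> 2. Set the *target* $\Lambda_t=\neg i$, where $i$ is the current answer. Choose $w_t\in w^*(\bar\mu_{t-1},\Lambda_t)$ measurably, and put $\tilde w_t=(1-t^{-1/3})w_t+t^{-1/3}\mathbf 1/K$.
> 3. Pull an arm $k$ maximising $\sum_{s\le t}\tilde w_{s,k}-N_{t-1,k}$.
> 4. If all arms have been pulled, $\hat\mu_t\in\mathcal O^K$, and $D(N_t,\hat\mu_t,\neg j)>\beta(t,L)$ for some $j$, stop and return $j$.

The deficits $\sum_{s\le t}\tilde w_{s,k}-N_{t,k}$ sum to zero. They stay above $-1$, because the quantity maximised in step 3 is positive at the chosen arm. Therefore
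$$\Big\|N_t-\sum_{s\le t}\tilde w_s\Big\|\le K.\tag{3}$$
Since $\sum_{s\le t}s^{-1/3}\ge t^{2/3}$, we get $N_{t,k}\ge n_t$. So $\bar\mu_t$ is available after round $t$.

**Theorem 8.** Step 4 is correct with any sampling rule.

The proof is in Appendix C.2.

### 5.2 Sample complexity

Define the set of nearly tied answers, and the fraction of them that are not oracle answers:
$$I_L(\mu)=\{i:\ D(\mu,\neg i)\ge D(\mu)-(\log L)^{-3}\},\qquad\alpha_L(\mu)=1-\frac{|i_F(\mu)|}{|I_L(\mu)|}.$$

**Theorem 9.** For large $L$ and uniformly over $\mu\in\mathcal B$, Tower Track-and-Stop satisfies
$$\mathbb E_\mu[\tau_L]\le T^*(\mu)L\left(1+\alpha_L(\mu)\,\frac{1+o(1)}{\Pi(L)}\right)+CL^b.\tag{4}$$
Consequently, with $m=\max_{\mu\in\mathcal B}|i_F(\mu)|$,
$$\limsup_{L\to\infty}\ \Pi(L)\,\rho(L)\le1-1/m.$$
Moreover, $\mathbb E_\mu[\tau_L]=T^*(\mu)L+O(L^b)$ at each fixed $\mu$ with $D(\mu)>0$.

The algorithm depends on neither $\mathcal B$ nor $b$. Since $\tau_L$ is non-decreasing in $L$, it stops almost surely at every level whenever $D(\mu)>0$. Combining Theorems 2 and 9 with Proposition 6 gives the following.

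**Corollary 10.** Let $\mathsf c(\mathcal B)$ be the infimum of $\limsup_{L}\Pi(L)\rho(L)$ over all correct anytime algorithms. Then $0\le\mathsf c(\mathcal B)\le1-1/m$. In the setting of Proposition 6(a), $\mathsf c(\mathcal B)=1-1/K$, and Algorithm 1 attains it. If $\mathcal B$ contains a point as in Proposition 6(b), then $\mathsf c(\mathcal B)>0$.

We now prove Theorem 9. The next two lemmas are proved in Appendix C.3. They hold for any revision times and any targets of the form $\neg i\cup\neg j$.

**Concentration.** Fix a large constant $s_0$. Let $S$ be the least integer $s\ge s_0$ such that $|\bar X_{k,n}-\mu_k|\le t^{b-1}$ for all $k$, all $t\ge s$ and all $n\ge n_t$.

**Lemma 11.** We have $\mathbb P_\mu(S>s)\le C\exp(-cs^{2b-4/3})$. At every revision time $r\ge S$,
$$i_F(\mu)\subseteq\mathcal J_r\subseteq\{i:\ D(\mu,\neg i)\ge D(\mu)-2r^{-1/4}\}.$$

**Evidence accumulates while one answer is pursued.**

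**Lemma 12.** There is a constant $C_1$ with the following property. Let $S\le u<v$ be real numbers, and let $i$ be an answer with $\neg i\subseteq\Lambda_s$ in all rounds $s\in(u,v]$. If
$$\sum_{u<s\le v}D(\mu,\Lambda_s)\ge L+C_1v^b,$$
then $\tau_L\le v$.

**Only one revision matters.** Write $T=T^*(\mu)L$, and set
$$\zeta=\max_{i\in I_L(\mu)}\big(D(\mu)-D(\mu,\neg i)\big),\qquad H=\frac{L+C_2L^b}{D(\mu)-\zeta}.$$
We choose $C_2$ large enough that, for large $L$,
$$T\le H\le2T,\qquad(H-T^{2/3})(D(\mu)-\zeta)\ge L+C_1(4T)^b.\tag{5}$$
Fix $M\ge13$ with $M(2b-4/3)\ge2$, and let $\mathcal G_L=\{S\le(\log L)^M\}$. Lemma 11 gives $\mathbb P_\mu(\mathcal G_L^c)\le Ce^{-c\log^2L}$.

Let $R^-$ be the last revision time not exceeding $\sqrt T$, and let $R$ be the next one. Call the answers they select $\iota^-$ and $\iota$. For large $L$, Lemma 7(b) shows that $(\sqrt T,4T]$ contains at most one revision time. Lemma 7(c), applied with $M+1$, shows that
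$$R^-\ge(\log\sqrt T)^{M+1}\ge(\log L)^M.$$
On $\mathcal G_L$ we thus have $S\le R^-$, and Lemma 11 gives
$$i_F(\mu)\subseteq\mathcal J_r\subseteq I_L(\mu)\qquad\text{for }r\in\{R^-,R\}.\tag{6}$$

If $R>H$ or $\iota=\iota^-$, the current answer is $\iota^-$ throughout $(\sqrt T,H]$. Otherwise it is $\iota$ throughout $(R,R+H]$, and $R+H\le4T$. Each of these intervals contains at least $H-T^{2/3}$ rounds. By (5), (6) and Lemma 12,
$$\tau_L\le H+R\,\mathbb 1\{R\le H,\ \iota\ne\iota^-\}\le4T\qquad\text{on }\mathcal G_L.\tag{7}$$

**The expected cost of that revision.** Condition on the table and on $U$. This determines $\mathcal G_L$, $R^-$, $R$ and both candidate sets, and leaves the order uniform. The two selections agree exactly when the first element of $\mathcal J_{R^-}\cup\mathcal J_R$ lies in the intersection. By (6), on $\mathcal G_L$ they differ with conditional probability at most $\alpha_L(\mu)$.

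Because $U$ is uniform, every measurable $f\ge0$ satisfies
$$\mathbb E\sum_jf(r_j)=\int_1^\infty f(x)\,\psi'(x)\,dx.\tag{8}$$
Take $f(x)=x\,\mathbb 1\{x\le H\}$. Then (7) and Lemma 7(d) give
$$\mathbb E_\mu[\tau_L\mathbb 1_{\mathcal G_L}]\le H+\alpha_L(\mu)\,(1+o(1))\,H/\Pi(H).$$

**End of the proof.** For every $L'\ge L$ we have $\tau_L\le\tau_{L'}$. Applying (7) at level $L'$ gives $\mathbb P_\mu(\tau_L>4T^*(\mu)L')\le Ce^{-c\log^2L'}$. Hence
$$\mathbb E_\mu[\tau_L\mathbb 1_{\mathcal G_L^c}]\le4T\,\mathbb P_\mu(\mathcal G_L^c)+\mathbb E_\mu(\tau_L-4T)_+=O(1).\tag{9}$$

If $\alpha_L(\mu)=0$ then $\zeta=0$, and otherwise $\alpha_L(\mu)\ge1/|\mathcal I|$. So $\zeta\le|\mathcal I|\,\alpha_L(\mu)(\log L)^{-3}$, and Lemma 7(a) yields
$$H\le T\big(1+\alpha_L(\mu)\,o(1/\Pi(L))\big)+CL^b,\qquad\Pi(H)=(1+o(1))\Pi(L).$$
This proves (4).

For large $L$ we have $|I_L(\mu)|\le m$ on all of $\mathcal B$. Otherwise there would be levels $L_n\to\infty$, a convergent sequence $\mu^n$ in $\mathcal B$, and $m+1$ fixed answers lying in every $I_{L_n}(\mu^n)$. By continuity they would all be oracle answers at the limit. Thus $\alpha_L\le1-1/m$, which gives the second claim.

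At a fixed $\mu$, we have $\alpha_L(\mu)=0$ for large $L$. Together with Theorem 2(a), this gives the last claim. ∎

### 5.3 When changing answer is cheap

If the oracle weights are connected, the algorithm can move between answers through allocations that serve two answers at once. Convexity is not needed for this.

**Theorem 13.** If $w^*(\mu)$ is connected for every $\mu\in\mathcal B$, then $\mathsf c(\mathcal B)=0$.

An algorithm that knows $L$ can instead schedule its revision well before it expects to stop.

**Proposition 14.** Run Algorithm 1 with revision times $r_1=\max(2,L^{4/5})$ and $r_{j+1}=r_j^2$. Then $\rho(L)\le CL^{-1/5}$ for large $L$.

Both proofs are in Appendix C.4. We have not optimised the exponent $1/5$.

## 6 Sticky Track-and-Stop Is Not Uniformly Optimal

We recall the algorithm of Degenne and Koolen (2019). After round $t$ it forms the region
$$\Big\{\mu'\in\mathcal M:\ \sum_kN_{t,k}\,d(\hat\mu_{t,k},\mu'_k)\le\log f(t)\Big\},\qquad f(t)=Ct^{10}.$$
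Among the oracle answers of the models in this region, it selects the first in a fixed order. It tracks the oracle weights of that answer at $\hat\mu_t$ as in our step 3, after projecting them onto $\{w:\min_kw_k\ge(K^2+t)^{-1/2}/2\}$. It can stop only when $D(N_t,\hat\mu_t,\neg i)\ge L$ for some $i$.

**Proposition 15.** Consider Any Low Arm with two unit-variance Gaussian arms, $\gamma=0$ and $\mathcal B=[-2,-1]^2$. For every order on the answers, Sticky Track-and-Stop has $\liminf_{L\to\infty}\rho(L)\ge1$.

The time at which this algorithm abandons a slightly inferior answer is nearly deterministic. For each $L$, Appendix D chooses the gap so that the change comes just before the first answer would have been certified. On the same set, Tower Track-and-Stop has $\rho(L)\le(1/2+o(1))/\Pi(L)$.

## 7 Conclusion

Anytime sampling can be asymptotically optimal uniformly on compact sets in every multiple-answer problem of Section 2. The optimal excess has order $1/\Pi(L)$ near a fork, and the constant $1-1/m$ cannot be improved in general. Some questions remain.

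- For $\epsilon$-Best Arm we only place $\mathsf c(\mathcal B)$ between $(1-1/q)\kappa$ and $1-1/m$. Its exact value should involve an optimal path between allocations.
- Neither Theorem 2(b) nor Theorem 13 covers disconnected oracle weights for which (F2) fails.
- The $o(1)$ terms decay extremely slowly, and we make no claim about performance at moderate $\delta$. Denser random schedules may be preferable there.

## Appendix A. Lower Bound Proofs

### A.1 Proof of Lemma 3

Fix an answer $i$ and a count vector $n$ with $|n|\le2T^*(\mu)L$ and $D(n+L^{2/3}\mathbf 1,\mu,\neg i)<L-L^b$. Choose $\lambda\in\neg i$ such that $d_k=d(\mu_k,\lambda_k)$ satisfies
$$\sum_k(n_k+L^{2/3})\,d_k<L-L^b.$$
In particular, $\sqrt{n_k}\,d_k\le L/\sqrt{n_k+L^{2/3}}\le L^{2/3}$.

The event $E=\{\tau_L<\infty,\ N_{\tau_L}=n,\ \hat\imath=i\}$ is determined by the internal randomness and the first $n_k$ entries of each row $k$. With $Y_k=\sum_{s\le n_k}(X_{k,s}-\mu_k)$, the log-likelihood ratio of $\mu$ to $\lambda$ on these entries is
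$$\sum_kn_kd_k+\sum_k\big(\theta(\mu_k)-\theta(\lambda_k)\big)Y_k.$$
Let $F$ be the event that $|Y_k|\le\sqrt{n_k}\log^2L$ for all $k$. On $F$, Lemma 4(a) bounds the second sum by
$$C\log^2L\sum_k\sqrt{n_k}\,(1+d_k)\le CL^{2/3}\log^2L\le L^b/2.$$
Correctness gives $\mathbb P_\lambda(E)\le e^{-L}$. By a change of measure and (1),
$$\mathbb P_\mu(E)\le e^{L-L^b/2}\,\mathbb P_\lambda(E)+\mathbb P_\mu(F^c)\le e^{-L^b/2}+Ce^{-c\log^2L}.$$
Summing over the $O(L^K)$ pairs $(n,i)$ proves the lemma. ∎

### A.2 The excess of a run, and proof of Theorem 2(a)

Fix $\mu\in\mathcal B$. Say that $i$ is *certified at level $L$ at time $t$* if
$$D(N_t+L^{2/3}\mathbf 1,\mu,\neg i)\ge L-L^b.$$
Let $\sigma_L$ be the first time at which some answer is certified at level $L$. Put
$$V_L=N_{\sigma_L}+L^{2/3}\mathbf 1,\qquad Z_L=\min\Big\{1,\ \frac{D(\mu)\,|V_L|}{L-L^b}-1\Big\},$$
with $Z_L=1$ if $\sigma_L=\infty$. Since $D(n,\mu,\neg i)\le|n|D(\mu)$, we have $0\le Z_L\le1$.

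By Lemma 3, with probability at least $1-1/L$ we have $\tau_L\ge\min(\sigma_L,2T^*(\mu)L)$. On that event $\tau_L/(T^*(\mu)L)\ge1+Z_L-CL^{b-1}$. Taking expectations gives, for a constant $C_0$,
$$0\le\mathbb E_\mu[Z_L]\le\frac{\mathbb E_\mu[\tau_L]}{T^*(\mu)L}-1+C_0L^{b-1}.\tag{10}$$
This proves Theorem 2(a). ∎

### A.3 Proof of Theorem 2(b)

For an anytime algorithm, all levels share one process $(N_t)$. Certification can be written as
$$D(N_t/L+L^{-1/3}\mathbf 1,\mu,\neg i)\ge1-L^{b-1}.$$
The left side is non-increasing in $L$ and the right side is increasing. Hence $\sigma_L$ and $V_L$ are non-decreasing in $L$. Let $\chi_L$ be the smallest index of a class containing an answer certified at level $L$ at time $\sigma_L$. Set $\chi_L=0$ if $\sigma_L=\infty$.

Let $g(L)=\bar\rho(L)+C_0L^{b-1}$. It suffices to prove (2) for $g$, because the added term contributes $o(1)$. By (10), $g(L)\ge\mathbb E_\mu[Z_L]\ge0$ for large $L$ and all $\mu\in\mathcal B$.

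Take $A$ large, and set $A'=\exp(A^{3p})$ and $h=A^{-2}$. Since $\kappa\le1$, we may assume $\int_A^{A'}g(L)\,dL/L\le1$. Then there are levels $L_1,L_2$ with
$$L_1\in[A,A^2],\quad g(L_1)\le\frac1{\log A},\qquad\qquad L_2\in[A'^{1/4},A'^{1/2}],\quad g(L_2)\le4A^{-3p}.$$

**Step 1: at level $L_1$ the class is often wrong.** By Lemma 5 we can fix $\eta\in(0,1)$ with $(1+3\eta)/(1-\eta)<\Phi(1)$. Let $t_1=\lceil(1+2\eta)L_1/D_0\rceil$ and $W=N_{t_1}+L_1^{2/3}\mathbf 1$. For each class $a$, define
$$E_a=\Big\{\max_{i\in\mathcal I_a}D(W,\mu^0,\neg i)\ge(1-\eta)L_1\Big\}.$$
These events are disjoint. If two held, the vector $D_0W/((1-\eta)L_1)$ would be feasible for $\Phi(1)$ with total mass at most $(1+3\eta)/(1-\eta)$. So some class $a$ has $\mathbb P_{\mu^0}(E_a)\le1/q$.

Let $\mu$ be the model given by (F2) for this class and this $h$. From now on $\sigma,V,Z,\chi$ refer to $\mu$. The KL divergence between the laws of the first $t_1$ rounds under $\mu$ and $\mu^0$ is at most $Ct_1h^2=O(A^{-2})$. Pinsker's inequality gives $\mathbb P_\mu(E_a)\le1/q+o(1)$.

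Suppose that $\chi_{L_1}=a$ and $Z_{L_1}\le\eta$. Then $\sigma_{L_1}\le(1+\eta)L_1/D(\mu)\le t_1$, so $W\ge V_{L_1}$. By Lemma 4, some $i\in\mathcal I_a$ has
$$D(W,\mu^0,\neg i)\ge L_1-L_1^b-Bh|W|\ge(1-\eta)L_1,$$
so $E_a$ holds. Markov's inequality now gives
$$\mathbb P_\mu(\chi_{L_1}=a)\le\mathbb P_\mu(E_a)+g(L_1)/\eta\le1/q+o(1).$$

**Step 2: at level $L_2$ the class is right.** If $\chi_{L_2}\notin\{0,a\}$, then (F2) gives $L_2-L_2^b\le(1-h^p)D(\mu)|V_{L_2}|$. Thus $\chi_{L_2}\ne a$ implies $Z_{L_2}\ge h^p$, and
$$\mathbb P_\mu(\chi_{L_2}\ne a)\le h^{-p}g(L_2)\le4A^{-p}.$$
The event $\mathcal E=\{\chi_{L_1}\ne a,\ \chi_{L_2}=a\}$ therefore has probability at least $1-1/q-o(1)$.

**Step 3: a change of class costs $\kappa$.** On $\mathcal E$, the time $\sigma_L$ is finite for all $L\in[L_1,L_2]$. There are levels $x<x'\le x+1$ in this interval with $\chi_x\ne\chi_{x'}$.

Take $L\in[x+1,Ax]\subseteq[A,A']$, and suppose first that $Z_L<1$. Then $|V_L|\le CL\le CAx$. The class $\chi_L$ differs from one of $\chi_x,\chi_{x'}$, and $V_L\ge V_{x'}\ge V_x$. So there are $i,j$ in different classes with
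$$D(V_L,\mu,\neg i)\ge(1-A^{b-1})L,\qquad D(V_L,\mu,\neg j)\ge(1-A^{b-1})x.$$
Replacing $\mu$ by $\mu^0$ changes the left sides by at most $Bh|V_L|\le Cx/A$. Hence $D_0V_L/((1-CA^{b-1})L)$ is feasible for $\Phi(x/L)$. Using $|D(\mu)-D_0|\le Bh$ and $\Phi\le2$, we obtain
$$Z_L\ge\Phi(x/L)-1-CA^{b-1}.$$
This inequality also holds when $Z_L=1$.

Substitute $s=x/L$ and use $0\le(\Phi(s)-1)/s\le1$. On $\mathcal E$,
$$\int_A^{A'}Z_L\frac{dL}L\ \ge\ \int_{1/A}^{x/(x+1)}\frac{\Phi(s)-1}s\,ds-CA^{b-1}\log A\ \ge\ \kappa-\frac2A-CA^{b-1}\log A.$$
Taking expectations and using $g(L)\ge\mathbb E_\mu[Z_L]$ proves (2).

Finally, suppose that $\rho(L)\le c'/\Pi(L)$ for large $L$. For $\bar\rho=c'/\Pi$, the integral in (2) equals $c'(1+\ell(A^{3p})-\ell(A))$. By Lemma 7(b) this tends to $c'$. Hence $c'\ge(1-1/q)\kappa$. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 4.** In an exponential family,
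$$d(y,\lambda)=d(y,x)+d(x,\lambda)+(y-x)(\theta(x)-\theta(\lambda)).$$
Fix $h>0$ with $J+[-h,h]\subset\mathcal O$. Taking $y=x\pm h$ and using $d(y,\lambda)\ge0$ proves (a).

For $x,y\in J$, the identity and (a) give $d(y,\lambda)\le d(x,\lambda)+C|x-y|(1+d(x,\lambda))$. Sum with weights $n_k$ and take the infimum over $\Lambda$:
$$D(n,\mu',\Lambda)\le D(n,\mu,\Lambda)+C\|\mu-\mu'\|\big(|n|+D(n,\mu,\Lambda)\big).$$
Evaluating at one fixed point of $\Lambda$ shows that $D(n,\mu,\Lambda)\le C|n|$. Part (b) follows by symmetry. ∎

**Proof of Lemma 5.** Monotonicity and $\Phi\ge1$ follow from the definitions. By (F2) and continuity, every class contains an oracle answer of $\mu^0$. If $w,w'$ are oracle weights for such answers in two classes, then $w+sw'$ is feasible. So $\Phi(s)\le1+s$ and $\kappa\le1$.

Suppose that $\Phi(s)=1$ for all $s<1$. Choose feasible vectors whose mass tends to one as $s\to1$. Along a subsequence they share the pair $(i,j)$ and converge to some $w\in\triangle_K$. By upper semicontinuity, $w$ violates (F1). Hence $\Phi>1$ on an interval ending at $1$, and $\kappa>0$. ∎

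**Proof of Proposition 6.** (a) On $\mathcal B$ we have $D(n,\mu,\neg k)=n_kd(\mu_k,\gamma)$ and $D(n,\mu,\neg\text{no})=0$. Take $\mu^0=(v,\dots,v)$. Give each arm its own class, and add "no" to the first class. Then (F1) holds and $\Phi(s)=1+s$, so $\kappa=1$. Lowering coordinate $a$ by $h$ raises $D(\mu,\neg a)$ by at least $ch$ and leaves the other values unchanged. This gives (F2) with $p=2$.

(b) With the convention $0/0=0$,
$$D(n,\mu,\neg i)=\min_{j\ne i}\frac{n_in_j}{2(n_i+n_j)}(\mu_i-\mu_j+\epsilon)_+^2.$$
Suppose that $\mu\in\mathcal B$, $\mu_a\ge\mu_i+h$ and $D(\mu,\neg i)>0$. Exchange coordinates $i$ and $a$ of an oracle weight for $i$, and evaluate the result for answer $a$. The same weight factors appear, and each gap inside the square grows by at least $h$. The gaps are bounded on $\mathcal B$, so
$$D(\mu,\neg a)\ge(1+ch)^2D(\mu,\neg i).$$
This also holds when $D(\mu,\neg i)=0$. It follows that only best arms are oracle answers.

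Put the $q$ best arms of $\mu^0$ in distinct classes, and the other arms anywhere. Raising the mean of one best arm by $h$ gives (F2) with $p=2$.

Now let $D(w,\mu^0,\neg i)=D_0$ with $w\in\triangle_K$. Then $n=w/D_0$ has positive entries and minimises $|n|$ subject to
$$1/n_i+1/n_j\le(\mu^0_i-\mu^0_j+\epsilon)^2/2\qquad\text{for all }j\ne i.$$
Every constraint is tight, since otherwise $n_j$ could be lowered. Along the tight constraints, $dn_j/dn_i=-n_j^2/n_i^2$. Optimality thus gives the classical balance equation $n_i^2=\sum_{j\ne i}n_j^2$ (Glynn and Juneja, 2004). Since $K\ge3$, coordinate $i$ of $w$ is strictly the largest. So $w$ determines $i$, which proves (F1). ∎

## Appendix C. Algorithm Analysis

### C.1 Proof of Lemma 7

(a) The function $\Pi$ is continuous and piecewise smooth. Its elasticity $g(x)=x\Pi'(x)/\Pi(x)$ vanishes on $(1,e)$ and satisfies $g(x)=(1+g(\log x))/\log x$ for $x>e$. So $g\le1$ on $(e,e^e)$, and by induction $0\le g\le1$ wherever it is defined. Therefore $0\le g(x)\le2/\log x$ for $x>e$. Integrating against $dx/x$ proves (a).

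(b) For $x\ge e^e$ we have $\Pi(x)\ge\log x\cdot\log\log x$ and $\ell(x^M)-\ell(x)\le M\log x/\Pi(x)$. The claim for $\psi$ follows from $\psi'\le2\ell'$.

(c) Put $z=\log y$ and $\eta=\ell(z^M)-\ell(z)$. Using $\ell(y)=1+\ell(z)$ and $\log u\ge1-1/u$,
$$\psi(y)-\psi(z^M)=1-\eta+\log\frac{2+\ell(z)}{1+\ell(z)+\eta}\ \ge\ (1-\eta)\,\frac{3+\ell(z)}{2+\ell(z)}.$$
The right side exceeds one when $\eta(3+\ell(z))<1$. This holds for large $z$, by (b) and the bound $\ell(z)=2+\ell(\log\log z)\le2+\log\log\log z$.

(d) We have $x\psi'(x)=\big(1+1/(1+\ell(x))\big)/\Pi(x)$. The integral up to $H/\log^3H$ is at most $2H/\log^3H=o(H/\Pi(H))$. On the remaining interval, (a) shows that the integrand is $(1+o(1))/\Pi(H)$. ∎

### C.2 Proof of Theorem 8

Fix $\mu\in\mathcal M$ and a vector $n$ of positive integers with $|n|=t$. Let $G_k=n_kd(\bar X_{k,n_k},\mu_k)$ if $\bar X_{k,n_k}\in\mathcal O$, and $G_k=0$ otherwise. These variables are independent, and Chernoff's bound gives $\mathbb P_\mu(G_k>z)\le2e^{-z}$. With $s=t/(t+1)$, it follows that $\mathbb E_\mu e^{sG_k}\le2t+2$. Hence
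$$\mathbb P_\mu\Big(\sum_kG_k>\beta(t,L)\Big)\le e^{-L}(2t+2)^{-K-1}.$$
If the algorithm returns an incorrect answer $j$ with counts $n$, then $\mu\in\neg j$, so this event occurs. There are at most $t^{K-1}$ vectors $n$ for each $t$. Summing over $n$ and $t$ gives at most $e^{-L}$. ∎

### C.3 Proofs of Lemmas 11 and 12

For integers $s\ge s_0$, (1) gives
$$\mathbb P_\mu(S>s)\le2K\sum_{t\ge s}\sum_{n\ge n_t}e^{-cnt^{2b-2}}\le C\exp(-c's^{2b-4/3}).$$
Adjusting the constants extends this to all $s\ge0$.

For $t\ge S$, both $\bar\mu_t$ and $\hat\mu_t$ lie in $J^K$, within $t^{b-1}$ of $\mu$. For a revision time $r\ge S$, each $D(\bar\mu_{\lfloor r\rfloor},\neg i)$ is therefore within $B\lfloor r\rfloor^{b-1}$ of $D(\mu,\neg i)$. Since $b<3/4$ and $s_0$ is large, this error is at most $r^{-1/4}/2$. Both inclusions of Lemma 11 follow. ∎

For Lemma 12, let $t=\lfloor v\rfloor\ge S$. As $t^{2/3}/K\ge K$, inequality (3) gives
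$$N_t\ge\sum_{u<s\le t}(1-s^{-1/3})\,w_s.$$
For these rounds $s-1\ge S$. Two applications of Lemma 4 give
$$D(w_s,\mu,\neg i)\ge D(w_s,\mu,\Lambda_s)\ge D(\mu,\Lambda_s)-2B(s-1)^{b-1}.$$
By monotonicity, superadditivity and Lemma 4 again,
$$D(N_t,\hat\mu_t,\neg i)\ge D(N_t,\mu,\neg i)-Bt^b\ge\sum_{u<s\le t}D(\mu,\Lambda_s)-Ct^b.$$
The hypothesis implies $L\le tD(\mu)$, so $\beta(t,L)\le L+C\log t$. For $C_1$ large enough, the stopping condition holds at time $t$. ∎

### C.4 Proofs of Theorem 13 and Proposition 14

**Proof of Theorem 13.** Fix $\Gamma\ge4$ and let $\nu=|\mathcal I|$. We modify the targets of Algorithm 1. At a revision time $r$, choose a chain $i_0,\dots,i_\nu$ from the old answer to the new one, with repetitions allowed, that maximises
$$\min_{1\le l\le\nu}D(\bar\mu_{\lfloor r\rfloor},\neg i_{l-1}\cup\neg i_l).$$
Use the target $\neg i_{l-1}\cup\neg i_l$ in the rounds of $(\Gamma^{l-1}r,\Gamma^lr]$, and $\neg i_\nu$ after time $\Gamma^\nu r$. A new revision interrupts an unfinished chain. We keep the notation of Section 5.2 and work on $\mathcal G_L$, with $L$ large depending on $\Gamma$.

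The connected set $w^*(\mu)$ is a finite union of the compact sets $w^*(\mu,\neg i)$, $i\in i_F(\mu)$. Their intersection graph is therefore connected. So any two oracle answers are joined by a chain whose links all satisfy $D(\mu,\neg i_{l-1}\cup\neg i_l)=D(\mu)$.

It follows that any two answers in $I_L(\mu)$ are joined by a chain whose links have value $D(\mu)-o(1)$, uniformly on $\mathcal B$. Indeed, a sequence of counterexamples would have a limit point at which both answers are oracle answers, and the chain there contradicts continuity. By (6) and Lemma 4, every link of the chain chosen at $R$ has value at least $D(\mu)-\xi$ at $\mu$, for a deterministic $\xi=o(1)$.

The chain started at $R^-$ ends by time $\Gamma^\nu\sqrt T\le T^{2/3}-1$. If $R>H$, then (5) and Lemma 12 give $\tau_L\le H$.

If $R\le H$, put $y=\min(2H,\Gamma^\nu R)$ and $v=H+2y/\Gamma\le4T$. Choose $u$ and $i$ as follows.

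- If $v\le\Gamma R$, take $u=\Gamma^\nu\sqrt T$ and $i=i_0$.
- Otherwise, take the largest $l\le\nu$ with $\Gamma^lR<v$. Set $u=\Gamma^{l-1}R\le y/\Gamma$ and $i=i_l$.

In both cases $u\ge S$, and every target in $(u,v]$ contains $\neg i$. At most $y$ of these rounds belong to the chain. Therefore
$$\sum_{u<s\le v}D(\mu,\Lambda_s)\ge(v-u-1)(D(\mu)-\zeta)-\xi y\ge(H-T^{2/3})(D(\mu)-\zeta)+y\Big(\frac{D(\mu)-\zeta}{\Gamma}-\xi\Big).$$
The last term is non-negative for large $L$. By (5) and Lemma 12, $\tau_L\le v$.

The tail bound (9) holds as before. By (8) and Lemma 7(a),
$$\mathbb E\big[y\,\mathbb 1\{R\le H\}\big]\le\frac2{\Pi(\sqrt T)}\int_0^H\min(2H,\Gamma^\nu x)\frac{dx}x\le\frac{32\,T\,(1+\nu\log\Gamma)}{\Pi(T)}.$$
Since $H/T-1=o(1/\Pi(L))$, we get $\limsup_L\Pi(L)\rho(L)\le64(1+\nu\log\Gamma)/\Gamma$. Letting $\Gamma\to\infty$ gives $\mathsf c(\mathcal B)\le0$, and Theorem 2(a) gives the reverse inequality. ∎

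**Proof of Proposition 14.** Let $L$ be large. If $S\le r_1$, Lemma 11 shows that the answer used during $(r_1,r_2]$ has value at least $D(\mu)-2L^{-1/5}$. Lemma 12 then gives $\tau_L\le T^*(\mu)L+CL^{4/5}$, a time that precedes $r_2=L^{8/5}$.

Otherwise, let $r$ be the first revision time with $r\ge S$. Then $L^{8/5}\le r\le S^2$. Lemmas 11 and 12, applied on $(r,2r]$, give $\tau_L\le2S^2$. Finally, $\mathbb E_\mu[S^2]\le C$ by Lemma 11. ∎

## Appendix D. Proof of Proposition 15

By symmetry, assume that answer 1 precedes answer 2. Fix $\eta\in(0,1/2)$. For large $L$, set
$$z=\frac{2L}{1+2\eta},\qquad\Delta=\Big(\frac{2\log f(z)}{\sqrt z}\Big)^{1/2},\qquad\mu=(-1,-1-\Delta)\in\mathcal B.$$
Then $T^*(\mu)L\le2L=(1+2\eta)z$.

Let $F$ be the event that $\sqrt n\,|\bar X_{k,n}-\mu_k|\le(\log z)^{1/4}$ for both arms and all $n\le2z$. The law of the centred samples does not depend on $\mu$, so the law of the iterated logarithm gives $\mathbb P_\mu(F)\to1$. We work on $F$.

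The tracking bound (3) gives $N_{t,k}\ge\sqrt t-O(1)$. For $t\in[z^{1/4},2z]$, the confidence region therefore lies in the open negative quadrant. There the oracle answers are the arms of lowest mean, and the oracle weight of answer $k$ is concentrated on arm $k$.

Write $Q_t=(1/N_{t,1}+1/N_{t,2})^{-1}$. After round $t$, the algorithm selects answer 1 if the region meets $\{\mu_1'\le\mu_2'\}$, and answer 2 otherwise. The condition for answer 1 is $\sqrt{Q_t}\,(\hat\mu_{t,1}-\hat\mu_{t,2})\le\sqrt{2\log f(t)}$. On $F$ it reads
$$\Big(\frac{Q_t}{\sqrt z}\Big)^{1/2}+o(1)\le\Big(\frac{\log f(t)}{\log f(z)}\Big)^{1/2},\tag{11}$$
uniformly over this range of $t$. The right side is at least $1/2-o(1)$ throughout, and equals $1+o(1)$ for $t\ge z/100$.

As long as answer 1 has been selected at every time since $\lceil z^{1/4}\rceil$, we have $Q_t\le N_{t,2}\le z^{1/4}+\sqrt t+O(1)$. The left side of (11) is then at most $(t/z)^{1/4}+o(1)$. Since $100^{-1/4}<1/2$ and $(1-\eta)^{1/4}<1$, induction shows that answer 1 is selected at all $t\in[z^{1/4},(1-\eta)z]$. From then on, $N_{t,1}\ge(1-\eta-o(1))z$.

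For $t\in[(1+\eta)z,2z]$, it follows that $Q_t\ge(1-o(1))\sqrt t$. So (11) fails and answer 2 is selected. Consequently, both counts are at most $(1+\eta+o(1))z$ up to time $2z$.

For all $t\le2z$ and $k=1,2$, we conclude that
$$D(N_t,\hat\mu_t,\neg k)\le\tfrac12\Big((1+\Delta)\sqrt{N_{t,k}}+(\log z)^{1/4}\Big)^2\le(1+\eta+o(1))\frac z2<L.$$
Since $\mu\in\neg\text{no}$, we also have $D(N_t,\hat\mu_t,\neg\text{no})\le\sqrt{\log z}<L$. Thus $\tau_L>2z$ on $F$, and
$$\liminf_{L\to\infty}\ (1+\rho(L))\ge\frac2{1+2\eta}.$$
Letting $\eta\to0$ completes the proof. ∎
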